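# The Exact Accuracy–Invariance Frontier in Regression for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant representation should explain much of the variance of a target and little of the variance of a protected attribute. Zhao et al. (2022) bounded this tradeoff through the correlation of the two variables and showed that the bound is attained for Gaussian features. We determine the frontier exactly for every square-integrable distribution with a real attribute, allowing noise and vector-valued targets. The frontier is given by the least variance of a *steep* function, that is, a function obeying a reversed Lipschitz inequality. The correlation bound is what this formula gives when only linear functions are allowed, and the slack in its Lagrangian form equals a squared Wasserstein distance. The formula has an unexpected consequence: along the central limit theorem, the frontier increases monotonically to the Gaussian one, with a Lagrangian gap of sharp order $1/n$ under a fourth moment. For vector-valued attributes, we show that a semidefinite relaxation determines the optimal excess risk within a factor of two, and that this factor is sharp already in dimension two.

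## 1. Introduction

Fair prediction, private data release and domain generalization all ask for a representation $Z$ of an input $X$ that predicts a target $Y$ well and an attribute $A$ poorly. Under squared loss, the two goals are measured by $\operatorname{Var}\mathbb E[Y\mid Z]$ and $\operatorname{Var}\mathbb E[A\mid Z]$. The basic question is which pairs of values are possible.

Suppose that $Y$ and $A$ are real, are determined by $X$, and have correlation $\rho$. Zhao et al. (2022, Theorem 5.3) proved that if $\operatorname{Var}\mathbb E[A\mid Z]\le\alpha\operatorname{Var}(A)$ with $\alpha\le\rho^2$, then

$$
\operatorname{Var}\mathbb E[Y\mid Z]\le \operatorname{Var}(Y)\Big(|\rho|\sqrt\alpha+\sqrt{(1-\rho^2)(1-\alpha)}\Big)^2. \tag{1}
$$

This curve is the true frontier under a regularity condition, which they verified for Gaussian features. Without that condition it can be far from the truth. It may report no tradeoff at all when invariance in fact destroys almost all accuracy (Example 6.1).

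In this paper we replace (1) by an identity that needs only second moments.

### 1.1 Our Contributions

- **The exact frontier.** For every distribution with a real attribute, we express the frontier through a least-squares problem with pairwise linear constraints (Theorem 4.1). On $n$ atoms this is a quadratic program in $n$ variables, whose multipliers give an optimal representation.
- **The exact slack.** The error in the Lagrangian form of (1) is the squared Wasserstein distance from the data distribution to the laws satisfying one conditional-mean identity (Theorem 4.2).
- **Monotonicity.** Passing from $n$ to $n+1$ summands in a normalized i.i.d. sum can only improve the frontier. The curve (1) is the increasing limit, and we find the order of the gap (Theorem 4.3).
- **Several attributes.** A doubly nonnegative relaxation is exact for one attribute. For any number of attributes it is within a factor of two in excess risk, and this factor cannot be lowered (Theorem 5.1).

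### 1.2 Related Work

Sadeghi et al. (2022) solve a related tradeoff for kernel encoders and a kernel measure of dependence. Under exact demographic parity, optimal regression is described by optimal transport (Chzhen et al., 2020; Divol and Gaucher, 2024). For a binary attribute, this concerns one endpoint of our frontier.

Our Lagrangian is also a Bayesian persuasion problem with a quadratic objective. Rayo and Segal (2010) found that in the finite planar case, optimal signals generically pool at most two states. Tamura (2018) gave a semidefinite bound that is attained by Gaussians. Sayin and Başar (2019) wrote the finite problem as a completely positive program, and noted that its doubly nonnegative relaxation is exact on at most four atoms.

The closest work is the duality theory of Kramkov and Xu (2022) and Kramkov and Sîrbu (2024); see also Dworczak and Kolotilin (2024). It already gives a variational formula for the Lagrangian of a general distribution, in which the unknown is a maximal monotone set in the ambient space. Our formula has no such set. Its unknown is a function on the data, ranging over a convex class that is preserved by translations. This is the property behind Theorem 4.3. One half of Theorem 4.1 could also be reached from their duality, by checking that the signed Lorentzian distance to an optimal set is steep. We give an independent, elementary proof.

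Steep functions come from Lorentzian geometry (Müller and Sánchez, 2011; Cavalletti and Mondino, 2024). Theorem 4.3 is modeled on the monotonicity of entropy (Artstein et al., 2004), and uses the variance-drop argument in the form of Madiman and Barron (2007). Blanchet et al. (2024) study projections onto martingale laws for a different, adapted, distance.

## 2. Preliminaries

Let $X$ take values in a standard Borel space, and let $Y\in\mathbb R^k$ and $A\in\mathbb R$ be square-integrable. A *representation* is a standard Borel random variable $Z$ that is conditionally independent of $(Y,A)$ given $X$. Randomized encoders are thus allowed, as in Zhao et al. (2022). For a random vector $V$ we write $\operatorname{Var}V=\mathbb E|V-\mathbb EV|^2$, and we set

$$
\operatorname{acc}(Z)=\operatorname{Var}\mathbb E[Y\mid Z],\qquad \operatorname{leak}(Z)=\operatorname{Var}\mathbb E[A\mid Z].
$$

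We do not assume that $X$ determines $Y$ or $A$. Let

$$
W=(W_Y,W_A)=\big(\mathbb E[Y\mid X]-\mathbb EY,\ \mathbb E[A\mid X]-\mathbb EA\big).
$$

Denote its law by $\mu$ and its covariance matrix by $\Sigma$, and put $v_Y=\mathbb E|W_Y|^2$ and $v_A=\mathbb EW_A^2$. By the tower property,

$$
\operatorname{acc}(Z)=\mathbb E\big|\mathbb E[W_Y\mid Z]\big|^2,\qquad \operatorname{leak}(Z)=\mathbb E\big(\mathbb E[W_A\mid Z]\big)^2 .
$$

Every joint law of $(W,Z)$ with first marginal $\mu$ comes from a representation: draw $Z$ from its conditional law given $W$. The problem therefore depends only on $\mu$, and we may optimize over all $Z$ jointly distributed with $W$.

Taking $Y$ to be a one-hot label includes noisy multiclass classification under the Brier score.

## 3. The Feasible Region and Its Lagrangian

The feasible region $\mathcal R(\mu)$ is the set of all pairs $(\operatorname{acc}(Z),\operatorname{leak}(Z))$. Its frontier is

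$$
F_\mu(c)=\sup\{\operatorname{acc}(Z):\operatorname{leak}(Z)\le c\},\qquad c\ge0.
$$

For $\lambda>0$, consider the quadratic form $q_\lambda(y,a)=\lambda a^2-|y|^2$ and define

$$
G_\lambda(\mu)=\sup_Z\mathbb E\,q_\lambda\big(W-\mathbb E[W\mid Z]\big)
=\lambda v_A-v_Y-\inf_Z\{\lambda\operatorname{leak}(Z)-\operatorname{acc}(Z)\}.
$$

The second equality is the law of total variance. The infimum is the Lagrangian $\mathbf{OPT}(\lambda)$ of Zhao et al. (2022). The following facts are standard and are proved in Appendix A.

**Lemma 3.1.** *The set $\mathcal R(\mu)$ is compact and convex, so both suprema above are attained. For all $c\ge0$,*

$$
F_\mu(c)=\inf_{\lambda>0}\{v_Y-\lambda(v_A-c)+G_\lambda(\mu)\}.
$$

*If centered vectors $W_n$ with laws $\mu_n$ converge to $W$ in $L^2$, then $G_\lambda(\mu_n)\to G_\lambda(\mu)$.*

## 4. Scalar Attributes

### 4.1 An Exact Formula for the Frontier

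Let $C_\lambda=\{(y,a):\sqrt\lambda\,a>|y|\}$. On this open cone put $\tau_\lambda=\sqrt{q_\lambda}$. Two points whose difference lies in $C_\lambda$ differ more in the attribute than in the target, so an encoder gains by confusing them.

**Definition 4.1.** A Borel function $s$ is *$\lambda$-steep* on a set $D\subseteq\mathbb R^{k+1}$ if

$$
s(w')-s(w)\ge\tau_\lambda(w'-w)\qquad\text{for all }w,w'\in D\text{ with }w'-w\in C_\lambda.
$$

Let $\mathcal S_\lambda(\mu)$ be the set of functions in $L^2(\mu)$ that have a version which is $\lambda$-steep on a Borel set of full measure.

The set $\mathcal S_\lambda(\mu)$ is convex, is invariant under adding constants, and contains $\sqrt\lambda\,a$. It is closed, since an $L^2$-convergent sequence has an almost everywhere convergent subsequence. It therefore has a unique element $s_\lambda$ of least norm. This element is centered and minimizes the variance.

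**Theorem 4.1.** *For every centered law $\mu$ on $\mathbb R^k\times\mathbb R$ with finite second moments and every $\lambda>0$,*

$$
G_\lambda(\mu)=\min_{s\in\mathcal S_\lambda(\mu)}\operatorname{Var}s(W).
$$

*Consequently, for every $c\ge0$,*

$$
F_\mu(c)=\inf_{\lambda>0}\Big\{v_Y-\lambda(v_A-c)+\min_{s\in\mathcal S_\lambda(\mu)}\operatorname{Var}s(W)\Big\}. \tag{2}
$$

As a check, if $W_Y=0$ then steepness says that $s$ grows at rate at least $\sqrt\lambda$ in $a$. The least variance is then $\lambda v_A$, the value attained by a constant representation.

When $k=1$, the theorem determines the whole region $\mathcal R(\mu)$. Indeed, this convex set lies in $[0,v_Y]\times[0,v_A]$ and contains the corners $(0,0)$ and $(v_Y,v_A)$. Its remaining supporting lines are given by Theorem 4.1 and by the same theorem with $Y$ and $A$ exchanged.

If $\mu$ has atoms $w_1,\dots,w_n$ with masses $p_i$, then $G_\lambda(\mu)$ is the value of the quadratic program

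$$
\text{minimize }\sum_ip_is_i^2\quad\text{subject to}\quad s_j-s_i\ge\tau_\lambda(w_j-w_i)\ \text{ whenever }w_j-w_i\in C_\lambda. \tag{3}
$$

This is isotonic regression with prescribed gaps. The proof in Appendix B turns the multipliers of (3) into an optimal encoder, each of whose outputs pools at most two atoms.

### 4.2 Application: Certifying Optimality

Every steep function gives an upper bound on the frontier through (2). It also gives a test for a proposed representation.

**Corollary 4.1.** *Let $W,W'$ be conditionally i.i.d. given $Z$. Then $Z$ minimizes $\lambda\operatorname{leak}-\operatorname{acc}$ if and only if some $s\in\mathcal S_\lambda(\mu)$ satisfies*

$$
\mathbb E[s(W)\mid Z]=0\quad\text{and}\quad q_\lambda(W-W')=\big(s(W)-s(W')\big)^2\qquad\text{almost surely}.
$$

*In that case $s=s_\lambda$.*

Thus a single function $s_\lambda$ certifies all optimal representations at once.

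### 4.3 When Is the Correlation Bound Tight?

In this subsection assume that $\Sigma$ is nonsingular. Diagonalize $\Sigma^{1/2}\operatorname{diag}(-I_k,\lambda)\Sigma^{1/2}$, which has exactly one positive eigenvalue $\sigma_\lambda$. This gives linear coordinates $t\in\mathbb R$ and $u\in\mathbb R^k$, depending only on $\Sigma$ and $\lambda$, such that $T=t(W)$ and $U=u(W)$ satisfy

$$
q_\lambda=t^2-|u|^2,\qquad \mathbb E[TU]=0,\qquad \mathbb ET^2=\sigma_\lambda.
$$

The function $t$ does not vanish on the connected set $C_\lambda$, and we choose its sign to be positive there. Then $t\ge\tau_\lambda$ on $C_\lambda$, so $t$ is steep and $G_\lambda(\mu)\le\sigma_\lambda$.

For $k=1$, with $\rho$ the correlation of $W_Y$ and $W_A$,

$$
\sigma_\lambda=\tfrac12\Big\{\lambda v_A-v_Y+\sqrt{(\lambda v_A+v_Y)^2-4\lambda\rho^2v_Av_Y}\Big\}.
$$

The inequality $G_\lambda\le\sigma_\lambda$ is then Theorem 5.4 of Zhao et al. (2022), from which they derive (1). The next result identifies its slack.

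**Theorem 4.2.** *Let $\Delta_\lambda(\mu)=\sigma_\lambda-G_\lambda(\mu)$. Then*

$$
\Delta_\lambda(\mu)=\min\ \mathbb E\big[(T-\tilde T)^2+|U-\tilde U|^2\big],
$$

*where the minimum is over square-integrable pairs $(\tilde T,\tilde U)$, coupled with $(T,U)$, that satisfy $\mathbb E[\tilde T\mid\tilde U]=0$. In particular, $\Delta_\lambda(\mu)=0$ if and only if $\mathbb E[T\mid U]=0$. Moreover, for every nonzero bounded Lipschitz function $f$,*

$$
\frac{(\mathbb E[Tf(U)])^2}{\|f\|_\infty^2+\sigma_\lambda\operatorname{Lip}(f)^2}\le\Delta_\lambda(\mu)\le\operatorname{Var}\mathbb E[T\mid U]. \tag{4}
$$

For the Gaussian law $\gamma=N(0,\Sigma)$, the variables $T$ and $U$ are independent, so $G_\lambda(\gamma)=\sigma_\lambda$. It follows that no linear function that is steep on the whole space has smaller variance than $t$. In this sense (1) is exactly the linear case of (2). Whenever the Lagrangian bound is not tight, the left side of (4) improves it for a suitable $f$.

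Zhao et al. call a feature vector $\xi$ *regular* if every matrix between $0$ and $\operatorname{Cov}\xi$ equals $\operatorname{Cov}\mathbb E[\xi\mid Z]$ for some $Z$. They conjectured that this holds beyond the Gaussian case. It does, but only in a narrow class, as follows from the characterization of spherical laws by Eaton (1986).

**Proposition 4.1.** *A centered vector $\xi\in\mathbb R^d$, $d\ge2$, with nonsingular covariance is regular if and only if the law of $(\operatorname{Cov}\xi)^{-1/2}\xi$ is invariant under orthogonal maps.*

### 4.4 Application: Monotonicity under Averaging

Targets and attributes are often aggregates of independent contributions. For centered $V$ we write $G_\lambda(V)$ for the value of $G_\lambda$ at its law.

**Theorem 4.3.** *Let $W_1,\dots,W_n$, $n\ge2$, be independent, centered and square-integrable in $\mathbb R^k\times\mathbb R$. Then*

$$
G_\lambda\Big(\sum_iW_i\Big)\ge\frac1{n-1}\sum_{j=1}^nG_\lambda\Big(\sum_{i\ne j}W_i\Big). \tag{5}
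$$

*Now let the $W_i$ be i.i.d. with law $\mu$, and let $\mu_n$ be the law of $n^{-1/2}\sum_{i\le n}W_i$.*

1. *For every $c\ge0$, we have $F_{\mu_1}(c)\le F_{\mu_2}(c)\le\cdots$. If $k=1$, then $\mathcal R(\mu_1)\subseteq\mathcal R(\mu_2)\subseteq\cdots$.*
2. *If $\Sigma$ is nonsingular, then $F_{\mu_n}(c)\uparrow F_\gamma(c)$ for every $c>0$.*
3. *If also $\mathbb E|W|^4<\infty$, then $\Delta_\lambda(\mu_n)=O(1/n)$ for each $\lambda$. The order is exactly $1/n$ when $\mathbb E[TUU^\top]\ne0$.*

All the laws $\mu_n$ have the same covariance. Hence (1) does not distinguish them, and no two distinct ones are comparable in the convex order. The proof does not convert an encoder for $\mu_n$ into one for $\mu_{n+1}$. It works on the other side of Theorem 4.1, where an average of translates of a steep function is again steep.

## 5. Vector-Valued Attributes

Now let $A\in\mathbb R^l$, keep the definitions of leakage and of $F_\mu$, and assume $v_Y>0$. Call $(W,W')$ a *doubly nonnegative pair* if it is exchangeable, has marginals $\mu$, and satisfies $\mathbb E[f(W)f(W')]\ge0$ for every real $f\in L^2(\mu)$. Define

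$$
F^+_\mu(c)=\sup\big\{\mathbb E\langle W_Y,W_Y'\rangle:\ (W,W')\text{ doubly nonnegative},\ \mathbb E\langle W_A,W_A'\rangle\le c\big\}.
$$

For finite $\mu$ this is a semidefinite program, the constrained form of the relaxation of Sayin and Başar (2019). It refines the relaxation behind (1), which retains only the fact that $0\preceq\mathbb E[WW'^\top]\preceq\Sigma$.

**Theorem 5.1.** *For all $k,l\ge1$, every centered square-integrable $\mu$ and every $c\ge0$,*

$$
\frac{F^+_\mu(c)^2}{v_Y}\le F_\mu(c)\le F^+_\mu(c).
$$

*Hence the optimal excess risk $v_Y-F_\mu(c)$ lies between $v_Y-F_\mu^+(c)$ and twice that value. Furthermore:*

1. *If $l=1$, then $F_\mu=F_\mu^+$.*
2. *If $k=l=2$, then for every odd $m\ge5$ there is a law on $m$ points with $v_Y=1$ and*
$$
F_\mu^+(0)=2\cos(\pi/m)-1,\qquad F_\mu(0)=F_\mu^+(0)^2.
$$

In part 2 the ratio of the two excess risks is $2\cos(\pi/m)$, which tends to $2$. So exactness fails with two attributes, and the general factor is sharp.

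## 6. Worked Examples

In both examples $X=(Y,A)$.

**Example 6.1 (A rare group).** Let $A$ be Bernoulli$(p)$ and let $Y=\varepsilon A$, where $\varepsilon$ is an independent uniform sign. Then $\rho=0$, so (1) gives only the trivial bound $F_\mu(0)\le v_Y=p$.

Program (3) has no constraints when $\lambda\le1$. When $\lambda>1$, it asks that $s$ be larger by $\sqrt{\lambda-1}$ on the two atoms with $A=1$ than on the atom with $A=0$. Thus $G_\lambda=(\lambda-1)_+\,p(1-p)$, and (2) gives

$$
F_\mu(c)=p^2+c,\qquad 0\le c\le p(1-p).
$$

An invariant representation keeps only a fraction $p$ of the variance of $Y$.

**Example 6.2 (Correlated signs).** Let $Y,A$ be uniform signs with correlation $\rho\in(0,1)$, and fix $e\in[0,\rho)$. Let $Z=Y$, except that on the event $Y=A$ the output is erased with probability $2e/(1+\rho)$. Then

$$
\operatorname{acc}(Z)=1-e,\qquad \operatorname{leak}(Z)=\frac{(\rho-e)^2}{1-e}.
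$$

Choose $\lambda>1$ with $\sqrt{1-1/\lambda}=(1-\rho)/(1-e)$. Define an odd function $s$ by

$$
s(1,1)=\sqrt{\lambda-1},\qquad s(-1,1)=2\sqrt\lambda-\sqrt{\lambda-1}.
$$

This function is steep, with equality on the three pairs that $Z$ can pool. Our choice of $\lambda$ makes $\mathbb E[s\mid Z]=0$. By Corollary 4.1, $Z$ is optimal. Eliminating $e$, and using compactness at $c=0$, gives

$$
F_\mu(c)=\tfrac14\Big(\sqrt c+\sqrt{c+4(1-\rho)}\Big)^2,\qquad0\le c\le\rho^2.
$$

The price of exact invariance is $\rho$, whereas (1) shows only that it is at least $\rho^2$.

## 7. Conclusion

For one attribute and squared loss, the accuracy–invariance frontier of any distribution is determined by its steep functions of least variance. The correlation bound is the linear case of this formula, and it is the increasing limit of the true frontiers under averaging.

The formula is a convex program rather than a closed form, and we have not treated cross-entropy loss. We also do not know whether Theorem 4.3 extends to several attributes.

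## Appendix A. Proof of Lemma 3.1

**Convexity.** Choose between two representations with an independent coin, and include the coin in the output. This averages their accuracies and their leakages.

**Compactness.** Let $M_n=\mathbb E[W\mid Z_n]$. Since $|M_n|^2\le\mathbb E[|W|^2\mid Z_n]$, the variables $|M_n|^2$ are uniformly integrable. Along a subsequence, $(W,M_n)$ converges in law to some $(W,M)$, and the second moments converge. The identity $\mathbb E[(W-M_n)f(M_n)]=0$ passes to the limit for bounded continuous $f$. So $\mathbb E[W\mid M]=M$, and $Z=M$ realizes the limiting point.

**Duality.** We have

$$
F_\mu(c)=\max_{(x,z)\in\mathcal R(\mu)}\ \inf_{\lambda>0}\{x+\lambda(c-z)\}.
$$

The expression is affine in each argument and $\mathcal R(\mu)$ is compact and convex. The minimax theorem exchanges the two operations and gives the stated formula.

**Continuity.** Let $W,\tilde W$ be coupled. A variable $Z$ that is jointly distributed with one of them can be realized jointly with both. The map $V\mapsto V-\mathbb E[V\mid Z]$ is an $L^2$ contraction, so

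$$
|G_\lambda(W)-G_\lambda(\tilde W)|\le\max(1,\lambda)\,\|W-\tilde W\|_2\big(\|W\|_2+\|\tilde W\|_2\big).\qquad\blacksquare
$$

## Appendix B. Proofs for Scalar Attributes (Section 4)

We fix $\lambda$ and omit it from $q$, $C$, $\tau$, $G$ and $\sigma$.

### B.1 Proof of Theorem 4.1 and Corollary 4.1

We use the reverse triangle inequality: if $w,w'\in C$, then $w+w'\in C$ and

$$
\tau(w+w')\ge\tau(w)+\tau(w'). \tag{6}
$$

To see this, note that for $w=(y,a)\in C$ the vector $(\tau(w),y)$ has Euclidean norm $\sqrt\lambda\,a$. The ordinary triangle inequality then gives $(\tau(w)+\tau(w'))^2+|y+y'|^2\le\lambda(a+a')^2$, which is (6).

**Step 1: Steep functions give upper bounds.** Let $s$ be steep on a set $D$ of full measure. If $q(w-w')>0$, then either $w-w'$ or $w'-w$ lies in $C$. Hence

$$
q(w-w')\le(s(w)-s(w'))^2\qquad\text{for all }w,w'\in D. \tag{7}
$$

Let $W,W'$ be conditionally i.i.d. given $Z$. Then

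$$
\mathbb Eq(W-\mathbb E[W\mid Z])=\tfrac12\mathbb Eq(W-W'),\qquad
\mathbb E\operatorname{Var}(s(W)\mid Z)=\tfrac12\mathbb E(s(W)-s(W'))^2 .
$$

The law of total variance yields

$$
\operatorname{Var}s(W)-\mathbb Eq(W-\mathbb E[W\mid Z])
=\operatorname{Var}\mathbb E[s(W)\mid Z]+\tfrac12\mathbb E\big[(s(W)-s(W'))^2-q(W-W')\big]. \tag{8}
$$

Both terms on the right are nonnegative, the second by (7). Thus $G(\mu)\le\operatorname{Var}s(W)$.

**Step 2: Equality for finite support.** Let $s$ solve (3). Call $(i,j)$ *tight* if $w_j-w_i\in C$ and $s_j-s_i=\tau(w_j-w_i)$. The constraints are linear, so the Karush–Kuhn–Tucker conditions give numbers $f_{ij}\ge0$, supported on tight pairs, such that

$$
p_js_j=\sum_if_{ij}-\sum_rf_{jr}\qquad\text{for every }j. \tag{9}
$$

Among all such families choose one that minimizes $\sum f_{ij}$.

Suppose that $f_{ij}>0$ and $f_{jr}>0$. By (6), we have $w_r-w_i\in C$ and

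$$
\tau(w_r-w_i)\le s_r-s_i=\tau(w_j-w_i)+\tau(w_r-w_j)\le\tau(w_r-w_i).
$$

So $(i,r)$ is tight. Subtracting a small $\epsilon>0$ from $f_{ij}$ and $f_{jr}$, and adding it to $f_{ir}$, preserves (9) and lowers the sum. This is a contradiction.

Therefore no index has both incoming and outgoing flow. By (9), $f_{ij}>0$ implies $s_i<0<s_j$, and the total flow at any index $j$ is $p_j|s_j|$.

For each pair with $f_{ij}>0$, create an output $(i,j)$ and set

$$
\Pr\big(W=w_i,\ Z=(i,j)\big)=\frac{f_{ij}}{|s_i|},\qquad
\Pr\big(W=w_j,\ Z=(i,j)\big)=\frac{f_{ij}}{s_j}.
$$

Give each atom with $s_j=0$ an output of its own. The total mass assigned to $w_j$ is $p_j$, so this defines a representation. It satisfies $\mathbb E[s(W)\mid Z]=0$, and it pools only tight pairs. Both terms on the right of (8) vanish. Hence $G(\mu)=\operatorname{Var}s(W)=\mathbb Es(W)^2$.

**Step 3: General laws.** Take increasing finite Borel partitions of $\mathbb R^{k+1}$ that generate the Borel $\sigma$-field. Let $\pi_n(w)$ be the $\mu$-barycenter of the cell of $w$ in the $n$th partition. We discard the countably many null cells. By martingale convergence, $\pi_n(w)\to w$ almost everywhere and in $L^2(\mu)$.

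Let $s^{(n)}$ solve (3) for the law of $\pi_n(W)$, and put $h_n=s^{(n)}\circ\pi_n$. Step 2 and Lemma 3.1 give

$$
\|h_n\|_{L^2(\mu)}^2=G(\pi_n(W))\longrightarrow G(\mu).
$$

A subsequence of $(h_n)$ converges weakly to some $s$ with $\|s\|_{L^2(\mu)}^2\le G(\mu)$. By Mazur's lemma, there are $g_n\in\operatorname{conv}\{h_m:m\ge n\}$ converging to $s$ in $L^2(\mu)$. After passing to a subsequence, they also converge almost everywhere.

Let $D$ be a Borel set of full measure on which $\pi_n(w)\to w$ and $g_n(w)\to s(w)$. Take $w,w'\in D$ with $w'-w\in C$. Since $C$ is open, $\pi_m(w')-\pi_m(w)\in C$ for all large $m$, and then

$$
h_m(w')-h_m(w)\ge\tau\big(\pi_m(w')-\pi_m(w)\big)\longrightarrow\tau(w'-w).
$$

Taking convex combinations and limits gives $s(w')-s(w)\ge\tau(w'-w)$. Thus $s\in\mathcal S_\lambda(\mu)$ and $\operatorname{Var}s(W)\le G(\mu)$. With Step 1 this proves the first identity of the theorem, and Lemma 3.1 gives (2).

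**The corollary.** If $Z$ is optimal, the left side of (8) vanishes for $s=s_\lambda$. Both terms on the right then vanish, which gives the two conditions. Conversely, the conditions make (8) vanish, so both $Z$ and $s$ are optimal. Since $s$ is centered, it equals $s_\lambda$. $\blacksquare$

### B.2 Proof of Theorem 4.2

Since $q=t^2-|u|^2$ and $\mathbb ET^2=\sigma$, every $Z$ satisfies

$$
\sigma-\mathbb Eq(W-\mathbb E[W\mid Z])=\mathbb E\big(\mathbb E[T\mid Z]\big)^2+\mathbb E\big|U-\mathbb E[U\mid Z]\big|^2. \tag{10}
$$

For an optimal $Z$, put $\tilde T=T-\mathbb E[T\mid Z]$ and $\tilde U=\mathbb E[U\mid Z]$. Then $\mathbb E[\tilde T\mid\tilde U]=0$, and by (10) this pair has cost $\Delta_\lambda(\mu)$.

Conversely, given an admissible pair, take $Z=\tilde U$. Then $\mathbb E[T\mid Z]=\mathbb E[T-\tilde T\mid Z]$, and $\mathbb E|U-\mathbb E[U\mid Z]|^2\le\mathbb E|U-\tilde U|^2$. So (10) is at most the cost of the pair. This proves the identity, with the minimum attained. In particular, the minimum is zero exactly when $(T,U)$ is itself admissible.

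The upper bound in (4) is (10) with $Z=U$. For the lower bound, take an optimal pair. Since $\mathbb E[\tilde Tf(\tilde U)]=0$,

$$
\begin{aligned}
|\mathbb E[Tf(U)]|&=\big|\mathbb E[(T-\tilde T)f(\tilde U)]+\mathbb E[T(f(U)-f(\tilde U))]\big|\\
&\le\|f\|_\infty\|T-\tilde T\|_2+\sqrt\sigma\operatorname{Lip}(f)\|U-\tilde U\|_2 .
\end{aligned}
$$

The Cauchy–Schwarz inequality finishes the proof. $\blacksquare$

### B.3 Proof of Proposition 4.1

We may assume $\operatorname{Cov}\xi=I$. Suppose that $\xi$ is regular, and let $\theta$ be a unit vector. Choose $Z$ with $\operatorname{Cov}\mathbb E[\xi\mid Z]=\theta\theta^\top$. Then $\langle\theta,\xi\rangle$ is almost surely a function of $Z$, and $\mathbb E[\langle v,\xi\rangle\mid Z]=0$ for $v\perp\theta$. Consequently

$$
\mathbb E\big[\langle v,\xi\rangle e^{ir\langle\theta,\xi\rangle}\big]=0\qquad\text{for all real }r.
$$

So all tangential derivatives of the characteristic function vanish. Spheres are connected when $d\ge2$, so the characteristic function is radial.

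Conversely, suppose the law is orthogonally invariant, and let $P$ be an orthogonal projection. Invariance under the reflection $2P-I$ gives $\mathbb E[\xi\mid P\xi]=P\xi$, which has covariance $P$. Every matrix between $0$ and $I$ is a convex combination of orthogonal projections. It is realized by choosing a projection at random and including the choice in $Z$. $\blacksquare$

### B.4 Proof of Theorem 4.3

**Inequality (5).** Put $S=\sum_iW_i$ and $S_j=S-W_j$. By Theorem 4.1 there is a function $s$, steep on a Borel set $D$ with $\Pr(S\in D)=1$, such that $\operatorname{Var}s(S)=G(S)$. Define

$$
D_j=\{w:\Pr(w+W_j\in D)=1,\ \mathbb E|s(w+W_j)|<\infty\},
$$

and let $s_j(w)=\mathbb Es(w+W_j)$ for $w\in D_j$. By Fubini's theorem, $D_j$ is Borel and $\Pr(S_j\in D_j)=1$.

If $w,w'\in D_j$ and $w'-w\in C$, then almost surely

$$
s(w'+W_j)-s(w+W_j)\ge\tau(w'-w).
$$

Taking expectations shows that $s_j$ is steep on $D_j$. Also $s_j(S_j)=\mathbb E[s(S)\mid W_i,\ i\ne j]$ is square-integrable. Theorem 4.1 therefore gives $\operatorname{Var}s_j(S_j)\ge G(S_j)$.

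Write the orthogonal Hoeffding decomposition $s(S)=\sum_{I\subseteq[n]}\phi_I$. Then $s_j(S_j)=\sum_{I\not\ni j}\phi_I$. A nonempty set $I$ omits at most $n-1$ indices, so

$$
\sum_jG(S_j)\le\sum_j\operatorname{Var}s_j(S_j)=\sum_{I\ne\emptyset}(n-|I|)\,\mathbb E\phi_I^2\le(n-1)\operatorname{Var}s(S)=(n-1)G(S).
$$

**Part 1.** By definition, $G(rV)=r^2G(V)$. For i.i.d. summands, (5) thus becomes $G(\mu_n)\ge G(\mu_{n-1})$. Since $v_Y$ and $v_A$ do not depend on $n$, Lemma 3.1 shows that the frontiers increase. When $k=1$, exchanging $Y$ and $A$ shows that the support function of $\mathcal R(\mu_n)$ is nondecreasing in $n$ in every direction. The regions are therefore nested.

**Part 2.** We have $G(\mu_n)\le\sigma=G(\gamma)$ for every $\lambda$, so $F_{\mu_n}\le F_\gamma$.

By the central limit theorem and equality of second moments, there are couplings of $V_n\sim\mu_n$ and $N\sim\gamma$ with $\|V_n-N\|_2\to0$. Fix $0<c'<c$. Take $Z$ optimal for $N$ at leakage level $c'$, and realize it jointly with $V_n$. Then $\|\mathbb E[V_n-N\mid Z]\|_2\to0$, so

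$$
\liminf_nF_{\mu_n}(c)\ge F_\gamma(c')\ge(c'/c)F_\gamma(c).
$$

The last step uses that $\mathcal R(\gamma)$ is convex and contains the origin. Now let $c'\uparrow c$.

**Part 3.** We use the following consequence of Bonis (2020, Theorem 1). For centered i.i.d. vectors in $\mathbb R^d$ with identity covariance and finite fourth moment, the quadratic Wasserstein distance from the normalized sum to $N(0,I)$ is $O(n^{-1/2})$.

Applying this to $\Sigma^{-1/2}W_i$, we can choose the couplings above with $\|V_n-N\|_2^2=O(1/n)$. The pair $(t(N),u(N))$ is admissible in Theorem 4.2. Hence $\Delta_\lambda(\mu_n)=O(1/n)$.

If $\mathbb E[TUU^\top]\ne0$, choose $\theta$ so that $B=\langle\theta,U\rangle$ satisfies $\kappa=\mathbb E[TB^2]\ne0$. Put $T_n=t(V_n)$ and $B_n=\langle\theta,u(V_n)\rangle$. By independence,

$$
\mathbb E[T_ne^{iB_n}]=\sqrt n\;\mathbb E\big[Te^{iB/\sqrt n}\big]\,\big(\mathbb Ee^{iB/\sqrt n}\big)^{n-1}.
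$$

Since $\mathbb ET=\mathbb E[TB]=0$, dominated convergence gives $n\,\mathbb E[Te^{iB/\sqrt n}]\to-\kappa/2$. Therefore

$$
\sqrt n\;\mathbb E[T_n\cos B_n]\longrightarrow-\tfrac\kappa2\,e^{-\mathbb EB^2/2}\ne0.
$$

Inequality (4) with $f(u)=\cos\langle\theta,u\rangle$ yields $\liminf_n n\,\Delta_\lambda(\mu_n)>0$. $\blacksquare$

## Appendix C. Proof of Theorem 5.1

**The two bounds.** Conditionally i.i.d. copies of $W$ given $Z$ form a doubly nonnegative pair. For this pair, $\mathbb E\langle W_Y,W_Y'\rangle=\operatorname{acc}(Z)$ and $\mathbb E\langle W_A,W_A'\rangle=\operatorname{leak}(Z)$. Thus $F_\mu\le F_\mu^+$.

Conversely, take a pair that is feasible at level $c$, and define $Kf(W')=\mathbb E[f(W)\mid W']$. The operator $K$ is a self-adjoint, positive semidefinite contraction on $L^2(\mu)$, so $K^2\preceq K$. Let it act coordinatewise, and take $Z=W'$. Then

$$
\operatorname{leak}(Z)=\|KW_A\|_2^2\le\mathbb E\langle W_A,W_A'\rangle\le c,\qquad
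\operatorname{acc}(Z)=\|KW_Y\|_2^2\ge\frac{(\mathbb E\langle W_Y,W_Y'\rangle)^2}{v_Y}.
$$

This proves the lower bound. The statement about risks follows from $v_Y-x^2/v_Y\le2(v_Y-x)$.

**Part 1.** For a feasible pair and any $\lambda>0$, inequality (7) and positive semidefiniteness give

$$
\begin{aligned}
\lambda(v_A-c)-v_Y+\mathbb E\langle W_Y,W_Y'\rangle
&\le\tfrac12\mathbb Eq_\lambda(W-W')\\
&\le\mathbb Es_\lambda(W)^2-\mathbb E[s_\lambda(W)s_\lambda(W')]\le\mathbb Es_\lambda(W)^2 .
\end{aligned}
$$

By (2), it follows that $F_\mu^+(c)\le F_\mu(c)$.

**Part 2.** Identify $\mathbb R^2$ with $\mathbb C$. Let $X=\zeta$ be uniform on the $m$th roots of unity, and set $A=\zeta$ and $Y=\zeta^2$. Both are centered, and $v_Y=1$. Put $\beta=\cos(\pi/m)$ and $\omega=-e^{i\pi/m}$. Since $m$ is odd, $\omega$ is an $m$th root of unity.

*A feasible pair.* Let $\zeta'=\zeta\eta$, where $\eta$ is independent of $\zeta$. It equals $1$ with probability $\beta/(1+\beta)$, and each of $\omega,\bar\omega$ with probability $1/(2+2\beta)$. The pair is exchangeable. The eigenvalue of its operator on the character $\zeta^j$ is

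$$
\frac{\beta+\operatorname{Re}\omega^j}{1+\beta}.
$$

This is nonnegative, because every $m$th root of unity has real part at least $-\beta$. It equals $0$ for $j=1$ and $2\beta-1$ for $j=2$. Hence $F_\mu^+(0)\ge2\beta-1>0$.

*An upper bound on accuracy.* We claim that every law on the $m$th roots of unity with $\mathbb E\zeta=0$ satisfies $|\mathbb E\zeta^2|\le2\beta-1$. By convexity, it suffices to consider extreme points of this polytope of laws, which have at most three atoms. No two roots are antipodal, so there are exactly three atoms $z_1,z_2,z_3$. Their triangle contains its circumcenter in its interior and is therefore acute.

Let $e_1,e_2,e_3$ be the elementary symmetric functions of the $z_i$. On the support we have

$$
\zeta^2-e_1\zeta+e_2-e_3\bar\zeta=0.
$$

Taking expectations gives $|\mathbb E\zeta^2|=|e_2|=|e_1|$. If $\alpha_1,\alpha_2,\alpha_3$ are the angles of the triangle, then

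$$
|e_1|^2=3+2\sum_i\cos2\alpha_i=1-8\prod_i\cos\alpha_i .
$$

The angles are acute multiples of $\pi/m$, so each is at most $\alpha^*=\pi/2-\pi/(2m)$. The set $\{\sum_i\alpha_i=\pi,\ \alpha_i\le\alpha^*\}$ is a triangle whose vertices are the permutations of $(\alpha^*,\alpha^*,\pi/m)$. The function $\sum_i\log\cos\alpha_i$ is concave on this set, so it is minimized at a vertex. Thus

$$
\prod_i\cos\alpha_i\ge\beta\sin^2\frac{\pi}{2m}=\frac{\beta(1-\beta)}2 ,
$$

and $|e_1|^2\le(2\beta-1)^2$. This proves the claim.

Applying the claim to the conditional laws given a representation with zero leakage shows that $F_\mu(0)\le(2\beta-1)^2$. Together with the general lower bound, we obtain

$$
F_\mu(0)\le(2\beta-1)^2\le F_\mu^+(0)^2\le F_\mu(0),
$$

so equality holds throughout. $\blacksquare$
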